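\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}
\begin{center}
{\large Smoothed and Iterated Bootstrap Confidence Regions\\
without Cram\'er's Condition in Large Fixed Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The higher-order theory of bootstrap confidence regions rests on Cram\'er's condition, which excludes counts and categorical data. This paper shows that for ellipsoidal regions for a mean vector the condition can be dropped once the fixed dimension $p$ is large enough. For each $k\ge2$ there is a number $p_k$, depending only on $k$, such that the following holds for $p\ge p_k$ and every distribution with a nonsingular covariance matrix and finite moments of all orders. Hotelling's statistic has an Edgeworth expansion with uniform error $O(n^{-k})$, and the bootstrap percentile ellipsoid, calibrated $k-1$ times, has coverage error $O(n^{-k})$ at every nominal level. The percentile-$t$, smoothed, analytically corrected and double bootstrap ellipsoids have error $O(n^{-2})$ when $p\ge584$, and the percentile-$t$ error is $o(n^{-1})$ when $p\ge13$. The cause is studentization: with a known covariance matrix, lattice effects of order $n^{-1}$ occur in every dimension. Under an algebraic condition, the results for the percentile-$t$ method and its iterates extend to smooth functions of a mean vector.
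\end{abstract}
keywords: Bootstrap Percentile Method, Cram\'er's Condition, Edgeworth Expansion, Hotelling's Statistic, Iterated Bootstrap, Lattice Distribution.

\section{Introduction}

Much work on the bootstrap of Efron (1979) has aimed at reducing coverage error. The main devices are studentization, calibration and iteration (Beran, 1987; Loh, 1987; Hall and Martin, 1988), and smoothing (Polansky and Schucany, 1997). Hall (1992) compares methods by means of Edgeworth expansions. Ghosh and Polansky (2013) carried smoothing and iteration over to parameter vectors.

Let $X_1,\ldots,X_n$ be a random sample from a distribution $F$ on $\R^p$ with mean $\theta$ and covariance matrix $\Sigma$. Let $\bar X$ and $\hat\Sigma$ be the plug-in estimators, and put
\[
T=n(\bar X-\theta)'\hat\Sigma^{-1}(\bar X-\theta),\qquad
V=n(\bar X-\theta)'\Sigma^{-1}(\bar X-\theta).
\]
An ellipsoidal confidence region consists of the values of $\theta$ for which $T\le\hat\rho$, and the bootstrap methods differ only in the squared radius $\hat\rho$. Ghosh and Polansky showed that a suitable bandwidth matrix, or an analytical change of level, reduces the coverage error of the percentile method from $O(n^{-1})$ to $O(n^{-2})$. As is usual, they assume Cram\'er's condition for $X$ and $XX'$ jointly. It fails as soon as one coordinate of $X$ is discrete.

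The condition is generally regarded as essential. For univariate lattice data the bootstrap loses its higher-order accuracy (Singh, 1981). In several dimensions the curvature of the ellipsoid helps, up to a point. The chi-square approximation to $V$ has error $O(n^{-p/(p+1)})$ (Esseen, 1945), and $O(n^{-1})$ for $p\ge9$ (Bentkus and G\"otze, 1997) and for $p\ge5$ (G\"otze and Zaitsev, 2014). The order $n^{-1}$ cannot be improved in any dimension, even with correction terms, because $V$ can have atoms of that size. Other work smooths or randomizes the data (Lahiri, 1993; Guerra, Polansky and Schucany, 1997; Puchkin and Ulyanov, 2021), or imposes Diophantine conditions (Decrouez and Hall, 2013; Angst and Poly, 2017). We know of no earlier result, in any dimension, that gives a bootstrap ellipsoid coverage error $o(n^{-1})$ under moment conditions alone.

This paper shows that the barrier at $n^{-1}$ does not apply to $T$ or to the bootstrap. We assume only that $\Sigma$ is nonsingular and that all moments are finite. If $p$ exceeds a threshold that depends on $k$ but not on $F$, then $(i)$ the Edgeworth expansion of $T$ is valid with error $O(n^{-k})$, and $(ii)$ each bootstrap iteration gains a factor $n^{-1}$, down to $O(n^{-k})$. In addition, $(iii)$ the data-based smoothed and analytically corrected regions of Ghosh and Polansky keep their $O(n^{-2})$ error for $p\ge584$. There are no exceptional distributions, levels or sample sizes.

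The analytic tool is Weyl differencing, which G\"otze (1979) brought into probability. The closest earlier work is G\"otze (1989). It obtains expansions for functionals of normalized sums when a derivative of the functional is sufficiently nondegenerate under the Gaussian limit, and it includes applications to discrete families and bootstrap regions. In our problem the limiting functional is quadratic, and we use the terms of degree three and higher, which vanish in the limit. The main new step is to prove that enough of these terms are nondegenerate for every $F$. For this we use the notions of rank of a form due to Birch (1962) and Schmidt (1985).

Section 2 treats a mean vector, and Section 3 treats smooth functions of a mean vector. Section 4 gives examples that mark the limits of the results, and Section 5 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

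\section{Bootstrap Confidence Regions for a Mean Vector}

Let $T^*$ and $V^*$ be the versions of $T$ and $V$ for a sample of size $n$ from the empirical distribution $\hat F_n$. Thus $V^*=n(\bar X^*-\bar X)'\hat\Sigma^{-1}(\bar X^*-\bar X)$. We write $P^*$ for probability given the data. Fix $\alpha\in(0,1)$. The percentile region $\cR_{BP}$ takes $\hat\rho$ to be the conditional $\alpha$ quantile of $V^*$, and the percentile-$t$ region $\cR_{BT}$ takes that of $T^*$. Monte Carlo error is ignored. A statistic or radius that involves the inverse of a singular matrix is set to $+\infty$, and adjusted levels are truncated to $[0,1]$.

We use two assumptions:
\begin{enumerate}
\item $\Sigma$ is nonsingular.
\item $E|X|^s<\infty$ for every $s>0$.
\end{enumerate}
The dimension is fixed as $n\to\infty$. Implied constants may depend on $F$, $\alpha$ and the order of the approximation.

Let $G_p$ and $g_p$ be the chi-square distribution function and density, and let $x_a=G_p^{-1}(a)$. The delta method gives $T$ the formal expansion $G_p(x)+g_p(x)\sum_{i\ge1}n^{-i}\pi_i(x)$, where the $\pi_i$ are polynomials with coefficients that depend on moments of $F$. Put $q_2=-\pi_1$, and define $q_1$ in the same way from $V$. Explicit formulas are given by Kano (1995), Fujikoshi (1997) and Ghosh and Polansky (2013).\footnote{In the last of these, $\kappa_4^{(1)}/2$ in the linear term of $q_2$ should read $\kappa_4^{(1)}/4$, as the case $p=1$ shows. Our proofs do not use the explicit formulas.} A hat indicates that sample moments are used.

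\begin{theorem}\label{T1}
For every integer $k\ge2$ there is a number $p_k$, depending only on $k$, such that under Assumptions 1--2 and for $p\ge p_k$,
\begin{equation}\label{edge}
\sup_{x>0}\Big|P(T\le x)-G_p(x)-g_p(x)\sum_{i=1}^{k-1}n^{-i}\pi_i(x)\Big|=O(n^{-k}).
\end{equation}
One may take $p_2=584$.
\end{theorem}

The numbers $p_k$ are chosen to serve for all the theorems of this section. The first consequence concerns the two basic regions.

\begin{theorem}\label{T2}
Under Assumptions 1--2 and for $p\ge584$, we have $P(\theta\in\cR_{BT})=\alpha+O(n^{-2})$ and
\[
P(\theta\in\cR_{BP})=\alpha+n^{-1}\{q_1(x_\alpha)-q_2(x_\alpha)\}g_p(x_\alpha)+O(n^{-2}).
\]
\end{theorem}

The second statement needs more than Theorem \ref{T1}. The percentile method estimates the distribution of $V$, whose expansion is false for some lattice distributions. The expansion is nevertheless true for $V^*$ with high probability, because the random matrix $\hat\Sigma^{-1}$ is unlikely to resonate with the lattice.

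Errors smaller than $n^{-1}$ already occur in moderate dimension. Put
\[
\beta_p=\min\Big\{\frac{p(p-1)}{12p-4},\ 2-\frac{16}{p+7}\Big\}.
\]
Then $\beta_p>1$ for $p\ge13$, $\beta_{25}=3/2$, and $\beta_p\to2$.

\begin{theorem}\label{T3}
Under Assumptions 1--2, let $p\ge13$ and $1<\beta<\beta_p$. Then the left side of (\ref{edge}) with $k=2$ is $O(n^{-\beta})$, and $P(\theta\in\cR_{BT})=\alpha+O(n^{-\beta})$.
\end{theorem}

\subsection{The Smoothed Bootstrap}

The plug-in bandwidth matrix of Ghosh and Polansky (2013) is $\hat h\hat\Sigma$, where
\[
\hat h=(nx_\alpha)^{-1}\{\hat q_2(x_\alpha)-\hat q_1(x_\alpha)\}.
\]
If $\hat h\ge0$, independent $N(0,\hat h\hat\Sigma)$ vectors are added to the resampled observations. If $\hat h<0$ their variance is to be reduced, and we do this by multiplying the resampled residuals by $(1+\hat h)_+^{1/2}$. Let $\hat\cR_{SBP}$ be the resulting percentile region. To describe its radius, let $N$ be an independent standard normal vector and put
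\[
V_h^*=(1+h)^{-1}\big|n^{1/2}\hat\Sigma^{-1/2}(\bar X^*-\bar X)+h^{1/2}N\big|^2,\qquad h\ge0.
\]
Then $\hat\rho$ is $(1+\hat h)_+$ times the $\alpha$ quantile of $V_h^*$ at $h=\max(\hat h,0)$.

\begin{theorem}\label{T4}
Under Assumptions 1--2 and for $p\ge584$, we have $P(\theta\in\hat\cR_{SBP})=\alpha+O(n^{-2})$.
\end{theorem}

In these dimensions the bandwidth designed for continuous data therefore needs no enlargement for discrete data.

\subsection{The Iterated Bootstrap Method}

Suppose that a method has squared radius $\hat\rho(a)$ at level $a$, nondecreasing in $a$, and let $\hat\rho^*(a)$ be its version computed from a resample. The calibrated method has squared radius $\hat\rho\{\hat b(a)\}$, where
\[
\hat b(a)=\inf[\,b\in(0,1):P^*\{T^*\le\hat\rho^*(b)\}\ge a\,],\qquad\inf\emptyset=1.
\]
The new radius is again nondecreasing, so the operation can be repeated. Write $\cR^{(r)}$ for the result of calibrating $\cR$ a total of $r$ times. In particular, $\cR_{BP}^{(1)}$ is the double bootstrap percentile region. Its analytical substitute $\cR_{AN}$, due to Ghosh and Polansky, is the percentile region at level $\alpha+n^{-1}\{\hat q_2(x_\alpha)-\hat q_1(x_\alpha)\}g_p(x_\alpha)$.

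\begin{theorem}\label{T5}
Under Assumptions 1--2, let $k\ge2$ and $p\ge p_k$. Then
\[
P(\theta\in\cR_{BP}^{(k-1)})=\alpha+O(n^{-k}),\qquad
P(\theta\in\cR_{BT}^{(k-2)})=\alpha+O(n^{-k}).
\]
For $p\ge584$ we also have $P(\theta\in\cR_{AN})=\alpha+O(n^{-2})$.
\end{theorem}

We next turn to parameters other than the mean.

\section{Functions of Mean Vectors}

Now write $\eta=EX$ and let $\theta=A(\eta)\in\R^d$, where $A$ is infinitely differentiable near $\eta$ and $DA(\eta)$ has rank $d$. The vector $X$ may itself consist of functions of the original observation. Put $\hat\theta=A(\bar X)$, $\hat\Omega=DA(\bar X)\hat\Sigma DA(\bar X)'$ and
\[
T=n(\hat\theta-\theta)'\hat\Omega^{-1}(\hat\theta-\theta).
\]
The percentile-$t$ region $\tilde\cR_{BT}$ and its iterates are defined from this statistic as before. A nonlinear $A$ can undo the effect of studentization, as Section 4 shows, so one more assumption is needed.
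\begin{enumerate}
\item[3.] No nonzero quadratic form in $DA(\eta)(X-\eta)$ is almost surely equal to an affine function of $X$.
\end{enumerate}
This holds whenever the coordinates of $X$ and their distinct pairwise products, including squares, have a nonsingular covariance matrix. It is therefore implied by the usual Cram\'er condition.

\begin{theorem}\label{T6}
Under Assumptions 1--3, let $k\ge2$ and $d>k(k+1)(k+2)2^{k+3}$. Then (\ref{edge}) holds for this statistic, with $d$ in place of $p$ and with its own formal polynomials $\pi_i$. Moreover, $P(\theta\in\tilde\cR_{BT}^{(k-2)})=\alpha+O(n^{-k})$.
\end{theorem}

\section{Some Examples}

Let an observation fall in one of $p+1$ equally likely cells, and let $X$ be the standardized vector of the first $p$ cell indicators. Let $N_i$ be the cell counts. This distribution illustrates three points.

First, studentization is essential. Here $V=(p+1)n^{-1}\sum N_i^2-n$ is Pearson's statistic, which takes at most $n+1$ values in $[0,1]$. Since $P(V\le1)\to G_p(1)>0$, it has an atom of size at least $c/n$. No continuous function approximates its distribution function within $o(n^{-1})$, whatever the value of $p$.

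Second, the dimension must grow with the order. If $p+1$ divides $n$, then $P(T=0)$ is of order $n^{-p/2}$ by Stirling's formula. Hence (\ref{edge}) forces $p_k\ge2k$.

Third, Assumption 3 cannot simply be deleted. For this distribution $\hat\Sigma=\Sigma(\bar X)$, where $\Sigma(u)$ is a polynomial and $\Sigma(0)=I$. The vector field $v(u)=\Sigma(u)^{1/2}u$ equals $u+O(|u|^2)$. By Poincar\'e's linearization theorem there is an analytic map $A$ near zero with $A(0)=0$, $DA(0)=I$ and $DA(u)v(u)=A(u)$. For this parameter the statistic of Section 3 equals $V$ whenever $\bar X$ is near zero, so it inherits the atoms of $V$.

On the other hand, Assumption 3 holds in many discrete problems. Let $\theta$ be the vector of variances of a count vector $Z$ whose support contains $\{0,\ldots,4\}^d$, and take $X=(Z_i,Z_i^2)_{i\le d}$. A relation of the excluded kind would give a nonzero polynomial, of degree at most four in each variable, that vanishes on this grid. No such polynomial exists.

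\section{Discussion}

For a mean vector with finite moments and nonsingular covariance, a large enough fixed dimension takes the place of Cram\'er's condition. The estimation of $\Sigma$, usually regarded as a source of error, is what removes the effect of discreteness.

The thresholds are unlikely to be sharp. For (\ref{edge}) with $k=2$, the least possible threshold lies between $4$ and $584$. For larger $k$ our argument gives very large values of $p_k$, which we have not computed. The results are not uniform in $F$, they do not cover dimensions that grow with $n$, and they make no claim about small samples. For smooth functions of a mean we have treated only the percentile-$t$ method and its iterates.

\appendix
\section{Proofs}

By an affine change of $X$ we take $E_FX=0$ and $\Sigma=I$. For the mean vector put $d=p$, and in general let $x_a=G_d^{-1}(a)$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. We write $a_n\prec b_n$ if $|a_n|=O(n^\epsilon b_n)$ for every $\epsilon>0$.

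A triangular array $\xi_1,\ldots,\xi_n$ in a fixed Euclidean space is \emph{regular} if each row is i.i.d.\ and centered, each moment is bounded in $n$, and the eigenvalues of the covariance matrix stay away from zero for large $n$. A sequence of maps is \emph{regular} if the maps are smooth on a fixed ball about zero and each derivative is bounded in $n$. We may cut them off smoothly outside a smaller ball, since $\bar\xi$ leaves that ball with negligible probability. An estimate proved for all sequences of a given kind holds uniformly, as one sees by choosing a nearly worst case for each $n$.

A sequence of distributions $Q=Q_n$ is \emph{admissible} if its supports lie in that of $F$ and each moment differs from that of $F$ by $\prec n^{-1/2}$. Suppose we sample from such a sequence. By Rosenthal's and Markov's inequalities, for each $s$ and all large $n$, the sample moments of order at most $s$ are within $n^{-1/2+1/s}$ of those of $F$ with probability at least $1-n^{-s}$. Letting $s$ grow slowly gives events $\mathcal E_n$, with complements of negligible probability, on which the empirical distributions are themselves admissible. Results for admissible sequences therefore apply at every level of resampling.

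Let $W(x)$ be the vector of monomials of degree at most $s$, where $s\ge2$ is fixed but may be increased finitely often. Work in the linear span of $W(x)-E_FW$, with $x$ in the support of $F$. Put
\[
\mu=\mu(Q)=E_QW-E_FW,\qquad \xi_i=W(X_i)-E_QW,\qquad\hat\mu=\mu+\bar\xi.
\]
For admissible $Q$ this array is regular. Under $Q$ we have $T=n|B(\mu,\bar\xi)|^2$, where $B$ is smooth near $(0,0)$, $B(\mu,0)=0$, and $D_zB(\mu,0)\xi_1$ has identity covariance. Let $\Lambda_j$ be the $j$th derivative of $|B(0,z)|^2$ at $z=0$.

We use six lemmas. The first reduces the problem to high frequencies.

\begin{lemma}\label{L1}
Let $\xi_i$ be a regular array and $B_n$ a regular sequence of maps into $\R^d$, $d\ge2$. Suppose that $B_n(0)=0$ and that $DB_n(0)\xi_1$ has identity covariance. Let $\varphi$ be the characteristic function of $T_n=n|B_n(\bar\xi)|^2$. For $1\le\beta\le k$,
\begin{multline*}
\sup_{x>0}\Big|P(T_n\le x)-G_d(x)-g_d(x)\sum_{i=1}^{k-1}n^{-i}\pi_i(x)\Big|\\
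\le C\Big\{n^{-\beta}+n^{-d/8}+\int_{n^{1/4}}^{n^\beta}|\varphi(t)|\frac{dt}{t}\Big\}.
\end{multline*}
Here the $\pi_i$ are the formal polynomials of $T_n$. Their coefficients are polynomials in the moments of $\xi_1$ and the derivatives of $B_n$ at zero.
\end{lemma}

For a real $j$-linear form $\Lambda$ and independent standard normal vectors $N_i$,
\begin{equation}\label{gauss}
E\exp\{\ii\lambda\Lambda(N_1,\ldots,N_j)\}
=E\exp\{-\lambda^2|\Lambda(N_1,\ldots,N_{j-1},\cdot)|^2/2\}.
\end{equation}
Let $\kappa(\Lambda)$ be the supremum of the $\kappa$ for which this is $O(\lambda^{-\kappa})$ as $\lambda\to\infty$. It is a real analogue of the analytic rank of Gowers and Wolf (2011). Any argument can play the role of the last one in (\ref{gauss}). It follows that $\kappa(\Lambda)$ does not depend on the inner products, is unchanged by composition with surjective linear maps, and cannot increase when arguments are restricted to subspaces. For $j\ge2$ put
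\[
\omega_j(t)=\max\{t^{1/(j-1)}/n,\ n^{j/2-1}/t\}.
\]
Note that $\omega_j(t)\ge n^{-1/2}$ for all $t>0$.

\begin{lemma}\label{L2}
Let $\xi_i$ and the real functions $\Phi_n$ be regular. Suppose that $j\ge2$ and $D^j\Phi_n(0)-\Lambda\prec n^{-1/2}$, where $\Lambda$ is fixed and $\kappa(\Lambda)\ge\kappa>0$. For each $c>0$, uniformly over $t$ with $\omega_j(t)\le n^{-c}$,
\[
|E\exp\{\ii tn\Phi_n(\bar\xi)\}|\prec\omega_j(t)^{\kappa/2^{j-1}}.
\]
\end{lemma}

The \emph{singular locus} of a form is the set of complex zeros of its gradient.

\begin{lemma}\label{L3}
Let $\mathcal V$ be the set of complex $(u_1,\ldots,u_{j-1})$ with $\Lambda(u_1,\ldots,u_{j-1},\cdot)=0$. If $\mathcal V\cap\mathcal D$ has codimension at least $\sigma$ in some linear subspace $\mathcal D$, then $\kappa(\Lambda)\ge\sigma/(j-1)$. In particular this holds for $\Lambda=D^jf$ when $f$ is a real form of degree $j$ whose singular locus has codimension at least $\sigma$.
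\end{lemma}

The next lemma is the reason that the thresholds do not depend on $F$.

\begin{lemma}\label{L4}
For the mean vector:
\begin{enumerate}
\item[(a)] $\kappa(\Lambda_2)\ge p$ and $\kappa(\Lambda_3)\ge p-1$;
\item[(b)] $\kappa(\Lambda_4)\ge(p-7)/12$;
\item[(c)] for each $j\ge4$, $\max\{\kappa(\Lambda_j),\kappa(\Lambda_{j+1})\}\to\infty$ as $p\to\infty$, uniformly in $F$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L5}
Let the data come from an admissible sequence, and let $\varphi_h^*$ be the conditional characteristic function of $(1+h)V_h^*$, taken to be zero if $\hat\Sigma$ is singular. For $j\ge3$ and $c>0$, uniformly over $t$ with $\omega_j(t)\le n^{-c}$,
\[
E\sup_{h\ge0}|\varphi_h^*(t)|^4\prec\omega_j(t)^{(p-2)/\{(j-1)2^{j-3}\}}.
\]
\end{lemma}

Fix $1\le\beta\le k$. Say that \emph{property $(E_\beta)$} holds if the left side in Lemma \ref{L1} is $O(n^{-\beta})$ for every $s$, every admissible sequence, and every $B_n$ as in that lemma whose derivatives at zero differ from those of $B(0,\cdot)$ by $\prec n^{-1/2}$.

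Say that a family of squared radii $\hat\rho(a)$ has \emph{expansion $R$} if two conditions hold. First, $R(a,\mu,\varepsilon)$ is smooth near $(\alpha,0,0)$ and $R(a,\mu,0)=x_a$. Second, for every admissible sequence, with probability $1-O(n^{-\beta})$,
\[
|\hat\rho(a)-R(a,\hat\mu,1/n)|\le Cn^{-\beta}
\]
for all $a$ in a fixed neighborhood of $\alpha$.

\begin{lemma}\label{L6}
Assume $(E_\beta)$ and let $\hat\rho$ have expansion $R$. There is a smooth function $\Pi_R$ such that, for admissible $Q$ and uniformly for $a$ near $\alpha$,
\[
P_Q\{T\le\hat\rho(a)\}=\Pi_R(a,\mu(Q),1/n)+O(n^{-\beta}).
\]
\begin{enumerate}
\item[(a)] If $R=x_a+\varepsilon q(a,\mu)+O(\varepsilon^2)$, then $\Pi_R=a+\varepsilon\{q-q_2(x_a)\}g_d(x_a)+O(\varepsilon^2)$, with $q_2$ evaluated at $\mu$.
\item[(b)] If $\hat\rho$ is nondecreasing and $\Pi_R=a+O(\varepsilon^r)$ for an integer $r\ge1$, then the calibrated radius has an expansion $\tilde R$ with $\Pi_{\tilde R}=a+O(\varepsilon^{r+1})$.
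\end{enumerate}
\end{lemma}

\pf{Theorem \ref{T1}}
We prove $(E_k)$. Apply Lemma \ref{L2} with $\Phi_n=|B_n|^2$ and $\Lambda=\Lambda_j$, and write $t=n^\tau$. The intervals
\[
I_j=[j-9/4,\ j-5/4]\cap[1/4,\infty),\qquad2\le j\le k+2,
\]
cover $[1/4,k]$. Directly from the definition, for $\tau\in I_j$,
\begin{equation}\label{ranges}
\omega_j(t)\le n^{-1/(4j)}\quad(j\ge2),\qquad
\omega_{j+1}(t)\le n^{-1/(4j)}\quad(j\ge4).
\end{equation}
On $I_2$ and $I_3$ use Lemma \ref{L4}(a). On $I_j$ with $j\ge4$ use whichever of $\Lambda_j$ and $\Lambda_{j+1}$ has the larger $\kappa$. By Lemma \ref{L4}(c) there is a $p_k\ge8k$, free of $F$, such that $|\varphi(t)|=O(n^{-k-1})$ on $[n^{1/4},n^k]$ when $p\ge p_k$. Lemma \ref{L1} now gives $(E_k)$.

For $k=2$ use $j=2,3,4$ on $\tau\in[1/4,3/4]$, $[3/4,3/2]$ and $[3/2,2]$, respectively. There $\omega_j$ is at most $n^{-1/4}$, $n^{-1/4}$ and $n^{-1/3}$. Hence
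\[
|\varphi(t)|\prec n^{-p/8}+n^{-(p-1)/16}+n^{-(p-7)/288},
\]
and all three exponents exceed $2$ when $p\ge584$.

\pf{Theorem \ref{T2}}
The constant radius $x_a$ has expansion $R=x_a$, with $\Pi_R=a+O(\varepsilon)$. Calibrating it once gives $\cR_{BT}$. The first statement thus follows from Lemma \ref{L6}(b).

For the percentile method we work with general $k$ and $\beta=k$. Increase $p_k$ so that Lemma \ref{L5} and (\ref{ranges}) give
\[
E\sup_{h\ge0}|\varphi_h^*(t)|^4=O(n^{-5k-1}),\qquad n^{3/4}\le t\le n^k.
\]
For $k=2$ the ranges used above give the bound $\prec n^{-(p-2)/18}$, so $584$ still suffices. By H\"older's and Markov's inequalities, with probability $1-O(n^{-k})$,
\begin{equation}\label{bootint}
\int_{n^{3/4}}^{n^k}\sup_{h\ge0}|\varphi_h^*(t)|\,\frac{dt}{t}\le n^{-k}.
\end{equation}

On $\mathcal E_n$ and for $0\le h\le1$, the vectors $(1+h)^{-1/2}\{\hat\Sigma^{-1/2}(X_i^*-\bar X)+h^{1/2}N_i\}$ form a regular array with identity covariance. Their moments are smooth in $(\hat\mu,h)$. Apply Lemma \ref{L1} with $B_n$ the identity map, so that $T_n=V_h^*$. The range $n^{1/4}\le t\le2n^{3/4}$ contributes $\prec n^{-p/8}$, by Lemma \ref{L2} with $j=2$, and we may assume $p_k>8k$. The rest is bounded by (\ref{bootint}). So the expansion of $V_h^*$ holds with error $O(n^{-k})$, uniformly in $h$.

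On inverting it, the $a$ quantile of $V_h^*$ is $R_0(a,\hat\mu,1/n,h)+O(n^{-k})$, where $R_0$ is smooth and
\begin{equation}\label{R0}
R_0(a,\mu,\varepsilon,h)=x_a+\varepsilon q_1(x_a)+O(\varepsilon^2+|\varepsilon|h).
\end{equation}
Thus the percentile radius has expansion $R_0(\cdot,\cdot,\cdot,0)$. Lemma \ref{L6}(a) completes the proof.

\pf{Theorem \ref{T3}}
Put $\tau_0=(5p-1)/(6p-2)$. Use $j=2$ on $[1/4,\tau_0]$ and $j=3$ on $[\tau_0,\beta]$. Lemmas \ref{L2} and \ref{L4}(a) give
\[
|\varphi(t)|\prec n^{-p/8}+n^{-p(p-1)/(12p-4)}+n^{-(2-\beta)(p-1)/8}.
\]
Each exponent exceeds $\beta$ because $\beta<\beta_p$. Hence $(E_\beta)$ holds with $k=2$, and Lemma \ref{L6}(b) applies to $\cR_{BT}$ as before.

\pf{Theorem \ref{T4}}
On $\mathcal E_n$ we have $\hat h=O(n^{-1})$. By (\ref{R0}), with probability $1-O(n^{-2})$ the squared radius is
\[
(1+\hat h)\{x_\alpha+n^{-1}\hat q_1(x_\alpha)+O(n^{-2})\}=x_\alpha+n^{-1}\hat q_2(x_\alpha)+O(n^{-2}).
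\]
The same holds uniformly at nearby levels. Apply Lemma \ref{L6}(a) with $q=q_2(x_a)$.

\pf{Theorem \ref{T5}}
The percentile radius and the constant radius both have expansions with $\beta=k$ and $\Pi_R=a+O(\varepsilon)$. Apply Lemma \ref{L6}(b) to each of them $k-1$ times. For $\cR_{AN}$, use (\ref{R0}) and $dx_a/da=1/g_p(x_a)$. These show that its squared radius is $x_\alpha+n^{-1}\hat q_2(x_\alpha)+O(n^{-2})$ with probability $1-O(n^{-2})$, so Lemma \ref{L6}(a) applies.

\pf{Theorem \ref{T6}}
After a linear change of $\theta$, the matrix $A_1=DA(0)$ satisfies $A_1A_1'=I$. Under $F$ the statistic depends on $u=\bar X$ and $K=n^{-1}\sum X_iX_i'-I$, which are linear in $z=\bar\xi$, and $\hat\Sigma=I+K-uu'$.

The linear map $z\mapsto(u,A_1KA_1')$ is onto the product of $\R^p$ and the symmetric $d\times d$ matrices. Otherwise a nonzero linear functional would vanish on its image, contrary to Assumptions 1 and 3. So there are linear maps $z_1,z_2$ on $\R^d$ such that $z_1(v)$ has image $(A_1'v,0)$ and $z_2(v)$ has image $(0,\operatorname{diag}v)$. As $\delta\to0$,
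\[
\delta^{-2}|B\{0,\delta z_1(v)+z_2(v)\}|^2\longrightarrow v'(I+\operatorname{diag}v)^{-1}v,
\]
together with all derivatives in $v$ near zero.

The term of degree $j$ in the limit is $(-1)^j\sum v_i^j$, whose singular locus is $\{0\}$. This is an open condition on the coefficients of a form, so it persists for small $\delta$. Lemma \ref{L3}, applied to the restriction, gives $\kappa(\Lambda_j)\ge d/(j-1)$. By Lemma \ref{L2} and (\ref{ranges}), $|\varphi(t)|\prec n^{-d/\{j(j-1)2^{j+1}\}}$ for $\tau\in I_j$. The exponent exceeds $k$ for $j\le k+2$. Hence $(E_k)$ holds, and we conclude as in Theorem \ref{T5}.

\section{Proofs of the Lemmas}

\pf{Lemma \ref{L1}}
Put $Z=n^{1/2}\bar\xi$, and set $T_n=0$ on the event $|Z|>n^{1/20}$, which has negligible probability. Let $\Psi$ be the Edgeworth signed measure of $Z$ with terms through $n^{-(J-1)/2}$. The standard expansion of characteristic functions, which needs only moments, gives
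\[
|Ee^{\ii w'Z}-\hat\Psi(w)|\le Cn^{-J/2}e^{-c|w|^2},\qquad|w|\le n^{1/3};
\]
see Bhattacharya and Ranga Rao (1976, Section 9).

Let $\chi$ be a smooth function with compact support that equals one on the unit ball. For $|t|\le n^{1/4}$ put
\[
f(z)=\chi(n^{-1/20}z)\exp\{\ii tn|B_n(n^{-1/2}z)|^2\}.
\]
Its derivatives of order $r$ are $O(n^{3r/10})$. Integration by parts shows that $\int_{|w|>n^{1/3}}|\hat f|$ is negligible. Fourier inversion then gives $\varphi(t)=\int f\,d\Psi+O(n^{C_0-J/2})$, with $C_0$ free of $J$.

Change variables to $u=n^{1/2}B_n(n^{-1/2}z)$ and the projection of $z$ on $\ker DB_n(0)$. Expand in powers of $n^{-1/2}$ and integrate out the second variable, as in Bhattacharya and Ghosh (1978, Lemma 2.1). This gives $\int f\,d\Psi=\tilde\varphi(t)+O(n^{-J/2})$, where
\[
\tilde\varphi(t)=\int e^{\ii t|u|^2}\Big\{1+\sum_{i=1}^{J-1}n^{-i/2}P_i(u)\Big\}\phi_d(u)\,du,
\]
$\phi_d$ is the standard normal density, and the $P_i$ are polynomials. The moments of $P_i\phi_d$ are the coefficients of $n^{-i/2}$ in the delta method moments of $u$. So $\int P_i\phi_d=0$, and the coefficients of $P_i$ are polynomials of the stated kind. The construction is invariant under $(n^{-1/2},z)\mapsto(-n^{-1/2},-z)$. Hence $P_i$ is odd for odd $i$, and these terms contribute nothing.

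Thus $\tilde\varphi$ is the transform of the formal expansion of $T_n$, which is a finite combination of $G_d,G_{d+2},\ldots$ with bounded coefficients. This has a bounded density, and $|\tilde\varphi(t)|\le C|t|^{-d/2}$. For $|t|\le n^{1/4}$ we have
\[
|\varphi(t)-\tilde\varphi(t)|\le C\min(n|t|,\ n^{C_0-J/2}).
\]
Take $J$ large, apply Esseen's smoothing inequality on $[-n^\beta,n^\beta]$, and drop the terms of order $n^{-k}$.

\medskip
Lemmas \ref{L2} and \ref{L5} rest on the following differencing inequality. The blocks are so short that the characteristic function of $\xi_1$ is needed only near the origin.

\begin{lemma}\label{LW}
Fix $j\ge1$ and $0<\epsilon<1/10$. Let $S$ be a sum of between $n/2$ and $n$ terms of a regular array. Let $\Phi_n$ be regular, with $|D^j\Phi_n(0)-\Lambda|\le Cn^{-1/2+\epsilon}$, where $\Lambda$ may depend on $n$. Let $1\le\ell\le n/(4j)$ be an integer, let $\lambda>0$, and suppose that $\nu=\lambda\ell^{(j-1)/2}\le n^{-(j+2)\epsilon}$. Let the $U_i$ be independent copies of $\ell^{-1/2}\sum_{l=1}^{\ell}(\xi_l-\xi_{\ell+l})$. Then, up to a negligible term,
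\[
|E\exp\{\ii\lambda n^j\Phi_n(S/n)\}|^{2^{j-1}}
\le P\{|\Lambda(U_1,\ldots,U_{j-1},\cdot)|\le2n^{-1/2+\epsilon}/\nu\}.
\]
\end{lemma}

\pf{Lemma \ref{LW}}
Write $S=S_0+S_1+\cdots+S_{j-1}$, where $S_i$ has $\ell$ terms for $i\ge1$. Then $S_0$ has $n_0\ge n/4$ terms. Let $S_i^0$ and $S_i^1$ be independent copies of $S_i$. One application of the Cauchy--Schwarz inequality for each $i\ge1$ bounds the left side by $Ee^{\ii\vartheta(S_0)}$, where
\[
\vartheta(z)=\lambda n^j\sum_{\delta\in\{0,1\}^{j-1}}(-1)^{\sum\delta_i}\,
\Phi_n\Big\{\Big(z+\sum_iS_i^{\delta_i}\Big)\Big/n\Big\}.
\]
Condition on the short blocks and put $U_i=\ell^{-1/2}(S_i^0-S_i^1)$. We may assume that every short block sum has norm at most $\ell^{1/2}n^\epsilon$.

Write the iterated difference as an integral of $D^{j-1}\Phi_n$. For $w=D\vartheta(0)$ this gives
\[
w=\pm\nu\Lambda(U_1,\ldots,U_{j-1},\cdot)+O(n^{-1/2-2\epsilon}),\qquad|w|\le Cn^{-3\epsilon}.
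\]
It also gives $|D^r\vartheta|\le C_rn^{1-r-3\epsilon}$ for $r\ge2$. Hence $\vartheta(z)-\vartheta(0)-w'z=O(n^{-\epsilon})$ for $|z|\le n^{1/2+\epsilon}$. By Taylor's theorem, on this ball and for any fixed $c$,
\[
e^{\ii\vartheta(z)}=e^{\ii w'z}P_n(n^{-1/2}z)+O(n^{-c}),
\]
where $P_n$ is a polynomial with bounded degree and coefficients. The complement of the ball contributes a negligible amount to both expectations.

Let $\gamma$ be the characteristic function of $\xi_1$. Then $E\{e^{\ii w'S_0}P_n(n^{-1/2}S_0)\}$ is a combination of derivatives of $\gamma^{n_0}$ at $w$. Near zero, $|\gamma(w)|\le e^{-c'|w|^2}$. The expectation is therefore $O(n^Ce^{-c''n|w|^2})$, which is negligible if $|w|\ge n^{-1/2+\epsilon}$. This last inequality holds outside the event in the lemma.

\pf{Lemma \ref{L2}}
Take $\epsilon$ small, and put
\begin{equation}\label{ell}
\lambda=tn^{1-j},\qquad\ell=\lfloor n^{-8\epsilon}\min(n,\lambda^{-2/(j-1)})\rfloor,\qquad\nu=\lambda\ell^{(j-1)/2}.
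\end{equation}
Then $\ell$ is at least a positive power of $n$, and $\nu\le n^{-4(j-1)\epsilon}\le n^{-(j+2)\epsilon}$. Also
\begin{equation}\label{resol}
\ell^{-1/2}+n^{-1/2}/\nu\le Cn^{C\epsilon}\omega_j(t).
\end{equation}
Here and below the constant in the exponent does not depend on $\epsilon$.

By the concentration inequality of Esseen (1968), a sum of $\ell$ independent terms $\pm\xi_l$ in $\R^m$ gives each unit cube probability at most $C\int_{|w|\le c'}|\gamma(w)|^\ell dw\le C\ell^{-m/2}$. Add to $U=(U_1,\ldots,U_{j-1})$ an independent vector that is uniform on a cube of side $\ell^{-1/2}$. The result has a bounded density. On the event $|U|\le n^\epsilon$, the addition changes $\Lambda(U,\cdot)$ by $O(n^{j\epsilon}\ell^{-1/2})$.

By (\ref{gauss}), the set $\{|u|\le1:|\Lambda(u,\cdot)|\le\delta\}$ has volume $O(\delta^{\kappa'})$ for $0<\kappa'<\kappa$. After rescaling we obtain, up to a negligible term,
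\begin{equation}\label{small}
P\{|\Lambda(U,\cdot)|\le\delta\}\le Cn^{C\epsilon}(\delta+\ell^{-1/2})^{\kappa'}.
\end{equation}
Combine Lemma \ref{LW} with (\ref{resol}) and (\ref{small}), and let $\epsilon\to0$ and $\kappa'\to\kappa$.

\pf{Lemma \ref{L3}}
Every component of the cone $\mathcal V$ contains zero. So $\mathcal V$ has codimension at least $\sigma$ in the whole space. It is defined by the vector $P(u)=\Lambda(u,\cdot)$ of forms of degree $j-1$.

We use Theorem 3.4 of de Fernex, Ein and Musta\c t\u a (2003). It states that a subscheme of affine space defined by forms of a common degree $r$ has log canonical threshold at least $e/r$, where $e$ is the codimension of the non log terminal locus at the threshold. That locus lies in the subscheme. The threshold of the ideal of $P$ is therefore at least $\sigma/(j-1)$.

Take a log resolution of this ideal defined over $\R$. Near each real point of it, $|P|$ and the Jacobian are comparable to monomials $\prod|w_i|^{a_i}$ and $\prod|w_i|^{b_i}$, and each ratio $(b_i+1)/a_i$ is at least the threshold. Hence $|P|^{-\kappa}$ is locally integrable on the real space for $0<\kappa<\sigma/(j-1)$. By homogeneity it is integrable against the normal density. Now use $e^{-y^2/2}\le Cy^{-\kappa}$ in (\ref{gauss}). For the last statement take $\mathcal D=\{u_1=\cdots=u_{j-1}\}$.

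\pf{Lemma \ref{L4}}
Write $Y=(1,X')'$, $y=(1,x')'$ and $e_0=(1,0,\ldots,0)'$, and identify $\R^p$ with $e_0^\perp$. Let $\cL$ be the span of the matrices $yy'-I$, with $x$ in the support of $F$. Put $M=n^{-1}\sum Y_iY_i'=I+H$. The map $\bar\xi\mapsto H$ is linear and onto $\cL$. Block inversion gives $T/n=e_0'M^{-1}e_0-1$. Up to sign, we may therefore regard $\Lambda_j$ as $D^jf_j$ on $\cL$, where
\[
f_j(H)=e_0'H^je_0.
\]

\emph{Part (a).} For $u\in\R^p$ let $K_u=E\{(u'X)YY'\}$. Then $K_u\in\cL$ and $K_ue_0=u$. So $f_2=|He_0|^2$ has rank $p$, and $\kappa(\Lambda_2)=p$.

The map $\mathcal PH=K_{He_0}$ is a projection on $\cL$, so $\mathrm{id}+2\mathcal P$ is invertible. By the symmetry of third moments,
\[
D^3f_3(H,K_u,K_v)=2u'(H+2\mathcal PH)v.
\]
Choose linearly independent support points $x_1,\ldots,x_p$, with dual basis $u_1,\ldots,u_p$. Define $H_i\in\cL$ by $H_i+2\mathcal PH_i=y_iy_i'-y_py_p'$. For indices below $p$ we get $D^3f_3(H_i,K_{u_l},K_{u_r})=2\delta_{il}\delta_{ir}$. For this restricted form, (\ref{gauss}) equals
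\[
\{E(1+4\lambda^2N^2)^{-1/2}\}^{p-1}=O\{(\lambda^{-1}\log\lambda)^{p-1}\},
\]
where $N$ is standard normal. Hence $\kappa(\Lambda_3)\ge p-1$.

\emph{Reduction for (b) and (c).} Put $m=p+1$, and choose support points for which $y_1,\ldots,y_m$ is a basis of $\R^m$. Its Gram matrix $\Gamma$ is positive definite. For $z\in\C^m$ let $H=\sum z_iy_iy_i'$, and regard $f_j$ as a form in $z$.

Suppose that its singular locus has codimension $\sigma_j$. Real vectors in the hyperplane $\sum z_i=0$ give matrices in $\cL$. At a singular point of the restriction to this hyperplane all partial derivatives of $f_j$ are equal, and one further equation makes them vanish. So the restriction has a singular locus of codimension at least $\sigma_j-2$. By Lemma \ref{L3},
\begin{equation}\label{sig}
\kappa(\Lambda_j)\ge(\sigma_j-2)/(j-1).
\end{equation}
Write $\circ$ for the coordinatewise product. For complex $w$,
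\begin{equation}\label{pd}
w\circ\Gamma w=0\quad\text{implies}\quad w=0,
\end{equation}
because it implies $\bar w'\Gamma w=0$.

\emph{Part (b).} We show that $\sigma_4\ge m/4$. Let $v_a$ have coordinates $y_i'H^ae_0$. Then $v_0$ is the vector of ones and $v_{a+1}=\Gamma(z\circ v_a)$. By (\ref{pd}), $z\circ v_2=0$ implies $z\circ v_1=0$, which implies $z=0$. The singular locus of $f_4$ is the cone
\[
\mathcal Z=\{z:v_3+v_1\circ v_2=0\}.
\]
If $c$ further homogeneous equations force $z=0$, then $\dim\mathcal Z\le c$. Let $r\ge0$ be the largest size of a nonsingular submatrix $\Gamma_{IJ}$ with $I\cap J=\emptyset$, and fix such sets $I$ and $J$.

First impose the $m-r$ equations $v_2=0$ outside $J$. Then $v_3=0$ on $I$, and $z\circ v_2$ is supported on $J$. Since $\Gamma_{IJ}$ is nonsingular, $z\circ v_2=0$, and so $z=0$. Thus $\dim\mathcal Z\le m-r$.

Next impose instead the $3r$ equations $z=v_1=v_2=0$ on $I$. Again $v_3=0$ on $I$. By the maximality of $r$ there are numbers $\Delta_i$ such that
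\[
\Gamma_{il}-\Gamma_{iJ}\Gamma_{IJ}^{-1}\Gamma_{Il}=\Delta_i\delta_{il},\qquad i\notin I\cup J,\quad l\notin I.
\]
Hence $(\Gamma w)_i=\Delta_iw_i$ for $i\notin I\cup J$ whenever $w$ and $\Gamma w$ vanish on $I$. Take $w=z\circ v_a$ for $a=0,1,2$. This gives $(v_a)_i=(\Delta_iz_i)^a$ for $a\le3$, and the equation of $\mathcal Z$ becomes $2(\Delta_iz_i)^3=0$. So $v_1$ vanishes outside $J$. Since $v_2=\Gamma(z\circ v_1)$ vanishes on $I$, we get $z\circ v_1=0$ and $z=0$. Thus $\dim\mathcal Z\le3r$.

The two bounds give $\dim\mathcal Z\le3m/4$, and (\ref{sig}) gives (b).

\emph{Part (c).} The \emph{strength} of a complex form is the least number of terms in a representation as a sum of products of two forms of positive degree. A form of strength $r$ is singular where all $2r$ factors vanish, so its singular locus has codimension at most $2r$.

Conversely, a form $f$ of degree $j$ whose singular locus has codimension $\sigma$ has strength at most $(j-1)\sigma$ (Kazhdan, Lampert and Polishchuk, 2021). To see this, take a smooth point of a component of largest dimension, with local equations $g_1,\ldots,g_\sigma$ whose differentials are independent. Euler's identity shows that $f$ vanishes on the component, so locally $f=\sum g_iu_i$. Since $df=0$ at the point, the $u_i$ vanish there. Comparing Taylor terms of degree $j$ gives the bound.

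Suppose that (c) fails. By (\ref{sig}) there is then a sequence of configurations, with $m\to\infty$, in which both $f_j$ and $f_{j+1}$ have bounded strength. Below, ``bounded'' refers to this sequence, and a set of indices is \emph{large} if its size tends to infinity.

Call a family of forms of one degree \emph{small} if there is a linear space of forms, of bounded dimension, from which each member differs by a form of uniformly bounded strength. In degree one this means that the family spans a space of bounded dimension. Linear combinations of boundedly many members of small families, with arbitrary coefficients, again make up a small family. We use two more facts.
\begin{enumerate}
\item[(S1)] If $f$ has degree at least two and bounded strength, then $\{\partial f/\partial z_i\}$ is small. This follows from the product rule, using the span of the cofactors of the linear factors.
\item[(S2)] If $\{g_i\}_{i\in J}$ is small, there is a subspace $L\subset\C^J$ of bounded codimension such that $\sum c_ig_i$ has bounded strength whenever $c\in L$ has bounded support. Indeed, let $L$ consist of the $c$ for which the components in the bounded-dimensional space cancel.
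\end{enumerate}
For fixed vectors $v,w$ write $[v,w]_r=v'H^rw$, a form of degree $r$ in $z$, and $w(i)=w'y_i$. Thus $f_j=[e_0,e_0]_j$ and $e_0(i)=1$. For $r\ge2$, up to a form of strength at most $r-2$,
\begin{equation}\label{der}
\partial[v,w]_r/\partial z_i=v(i)[y_i,w]_{r-1}+w(i)[y_i,v]_{r-1}.
\end{equation}

\emph{Step 1. Along no subsequence is there a large set $J$ on which $\Gamma_{JJ}$ is a diagonal matrix $\Delta$ plus a matrix of bounded rank.}

If there were, set $z_i=0$ outside $J$ and expand
\[
f_j=\sum z_{i_1}\Gamma_{i_1i_2}z_{i_2}\cdots\Gamma_{i_{j-1}i_j}z_{i_j}.
\]
The terms that contain the matrix of bounded rank have bounded total strength. Hence so does $\sum_{i\in J}\Delta_i^{j-1}z_i^j$. But $\Gamma_{JJ}$ is nonsingular, so only boundedly many $\Delta_i$ vanish. The singular locus of this diagonal form then has unbounded codimension, a contradiction.

\emph{Step 2. Let $J$ be large and let $L\subset\C^J$ have bounded codimension. Then there is a $c\in L$ of bounded support such that $w=\sum c_iy_i$ has $w(i)\ne0$ on a large subset of $J$.}

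Choose a bounded set $S\subset J$ whose unit vectors span $\C^J/L$. For each $l\in J\setminus S$ there is a vector $w_l=y_l-\sum_{s\in S}c_{ls}y_s$ with coefficient vector in $L$. Suppose that, along a subsequence, each $w_l(\cdot)$ has fewer than $|J|^{1/2}$ nonzero values on $J$. Join distinct $i,l\in J\setminus S$ when $w_l(i)\ne0$ or $w_i(l)\ne0$. This graph has average degree at most $2|J|^{1/2}$, so by Tur\'an's theorem it has a large independent set. On that set the matrix $\Gamma_{li}-\sum_sc_{ls}\Gamma_{si}$ is diagonal, contrary to Step 1.

\emph{Step 3. Descent in the degree.} Let $C(r)$ be the following statement. For all $J$ and $L$ as in Step 2, one can choose $w$ as there and a large set $J'\subset J$ such that $w(i)\ne0$ on $J'$ and $\{[y_i,w]_r\}_{i\in J'}$ is small.

We first prove $C(j-1)$. Apply (S1) and (\ref{der}) to $f_j$ and $f_{j+1}$. This shows that $\{[y_i,e_0]_{j-1}\}$ and $\{[y_i,e_0]_j\}$ are small. By (S2), after shrinking $L$, the vector $w$ from Step 2 makes $[w,e_0]_j$ of bounded strength. By (S1) and (\ref{der}), the family $\{w(i)[y_i,e_0]_{j-1}+[y_i,w]_{j-1}\}$ is small. Hence so is $\{[y_i,w]_{j-1}\}$.

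Now assume $C(r)$ with $r\ge2$. Apply it to $J$ and $L$ to get $w_1$ and $J_1$. Apply it to $J_1$, with the subspace supplied by (S2), to get $w_2$ and $J_2\subset J_1$ such that $[w_1,w_2]_r$ has bounded strength. Apply it in the same way to $J_2$, to get $w_3$ and $J_3\subset J_2$ such that $[w_1,w_3]_r$ and $[w_2,w_3]_r$ have bounded strength. For $i\in J_3$ put
\[
b_a(i)=[y_i,w_a]_{r-1}/w_a(i),\qquad a=1,2,3.
\]
By (S1) and (\ref{der}), the families $b_1+b_2$, $b_1+b_3$ and $b_2+b_3$ are small. Therefore $b_1$ is small, and $C(r-1)$ holds with $w_1$ and $J_3$.

We arrive at $C(1)$. It says that the linear forms $[y_i,w]_1=\sum_l\Gamma_{il}w(l)z_l$, $i\in J'$, span a space of bounded dimension. But the matrix $\{\Gamma_{il}w(l)\}_{i,l\in J'}$ is nonsingular and $J'$ is large. This contradiction proves (c).

\pf{Lemma \ref{L5}}
Keep the notation of the preceding proof. For $u_1,u_2\in e_0^\perp$ and $H_i\in\cL$ define
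\[
\Lambda(u_1,u_2,H_1,\ldots,H_{j-2})=\sum_\pi u_1'H_{\pi(1)}\cdots H_{\pi(j-2)}u_2,
\]
where the sum is over permutations. We first show that $\kappa(\Lambda)\ge(p-2)/(j-1)$.

Apply Lemma \ref{L3} with $u_2$ as the free argument. Let $\mathcal D$ be the subspace on which $u_1=u$ is arbitrary and all the $H_i$ equal $H=\sum z_iy_iy_i'$, with $\sum z_i=0$. It has dimension $2p$. On $\mathcal V\cap\mathcal D$ the vector $H^{j-2}u$ is a multiple of $e_0$, and one further equation makes it zero. By (\ref{pd}) with $w_i=z_iy_i'v$, the equation $H^2v=0$ implies $Hv=0$. So $Hu=0$, which means $z_i(y_i'u)=0$ for all $i$. These equations define a set of dimension at most $p+1$. Hence $\dim(\mathcal V\cap\mathcal D)\le p+2$, as required.

Choose $\ell$ and $\nu$ as in (\ref{ell}). Apply the Cauchy--Schwarz inequality to two blocks of $\ell$ resampled observations. The statistic is quadratic, so the other observations and the smoothing noise cancel. We obtain
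\begin{equation}\label{bil}
\sup_h|\varphi_h^*(t)|^4\le E^*\exp(2\ii t\ell n^{-1}U_1'M^{-1}U_2).
\end{equation}
Here each of $U_1,U_2\in e_0^\perp$ is $\ell^{-1/2}$ times the difference of two resampled block sums. We have used the fact that $\hat\Sigma^{-1}$ is the lower right block of $M^{-1}$.

Take expectations over the data. Condition on the $4\ell$ resampled indices and on the observations they select. At least $n/2$ observations remain, and they are still i.i.d. Let $S$ be the centered sum of their matrices $Y_iY_i'$. Then $M=I+M_0+S/n$, where $M_0$ is fixed by the conditioning. Except with negligible probability, $|M_0|\le n^{-1/2+\epsilon}$ and $|U_1|,|U_2|\le n^\epsilon$.

Apply Lemma \ref{LW} with order $j-2$, with multiplier $2t\ell n^{1-j+2\epsilon}$, and with
\[
\Phi_n(z)=n^{-2\epsilon}U_1'(I+M_0+z)^{-1}U_2.
\]
The relevant form is $\pm n^{-2\epsilon}\Lambda(U_1,U_2,\cdot,\ldots,\cdot)$. The parameter $\nu$ of that lemma is now $2n^{2\epsilon}\nu\le n^{-j\epsilon}$, as it requires. Remove the conditioning by Jensen's inequality. Up to a negligible term, the expectation of (\ref{bil}) is at most
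\[
P\{|\Lambda(U_1,\ldots,U_{j-1},\cdot)|\le n^{-1/2+\epsilon}/\nu\}^{1/2^{j-3}},
\]
where $U_3,\ldots,U_{j-1}$ are new independent block differences in $\cL$.

It remains to justify (\ref{small}), since resampled indices can coincide. The probability that more than $\ell/2$ of the $4\ell$ draws repeat an earlier draw is at most $2^{4\ell}(4\ell/n)^{\ell/2}$, which is negligible. Otherwise each of $U_1$ and $U_2$ involves at least $\ell$ observations that were drawn exactly once in all. Condition on the indices and on all other observations. The concentration bound used for (\ref{small}) then applies to $U_1$ and $U_2$ independently. So (\ref{small}) holds, and (\ref{resol}) finishes the proof.

\pf{Lemma \ref{L6}}
Write $R=R(a,\mu,\varepsilon)$ and define
\[
B_R(z)=B(\mu,z)\{R(a,\mu,\varepsilon)/R(a,\mu+z,\varepsilon)\}^{1/2}.
\]
The second factor is $1+O(\varepsilon)$, its derivatives are $O(\varepsilon)$, and it equals one at $z=0$. So $(E_\beta)$ applies to $B_R$ with $\varepsilon=1/n$. Outside an event of probability $O(n^{-\beta})$, the event $T\le\hat\rho(a)$ lies between the two events $n|B_R(\bar\xi)|^2\le R\pm Cn^{-\beta}$. This proves the first statement, with
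\[
\Pi_R=G_d(R)+g_d(R)\sum_{i=1}^{k-1}\varepsilon^i\pi_i(R;\mu,B_R).
\]
By Lemma \ref{L1}, this is smooth in $(a,\mu,\varepsilon)$ once $s$ is increased.

Suppose that $\tilde R-R=\varepsilon^rD$, with $D$ smooth and $r\ge1$. Then $B_{\tilde R}-B_R$ and its derivatives are $O(\varepsilon^r)$. Every term of the sum carries a further factor $\varepsilon$, so
\begin{equation}\label{pert}
\Pi_{\tilde R}-\Pi_R=\varepsilon^rg_d(x_a)D+O(\varepsilon^{r+1}).
\end{equation}
For $R=x_a$ we have $\Pi_R=a-\varepsilon q_2(x_a)g_d(x_a)+O(\varepsilon^2)$. Together with (\ref{pert}), this gives (a).

Part (b) is the calibration argument of Hall and Martin (1988). On $\mathcal E_n$ the first statement applies with $Q=\hat F_n$. Uniformly for $b$ near $\alpha$, it gives
\[
P^*\{T^*\le\hat\rho^*(b)\}=\Pi_R(b,\hat\mu,1/n)+O(n^{-\beta}).
\]
Since $\Pi_R(b,\mu,0)=b$, the equation $\Pi_R(b,\mu,\varepsilon)=a$ has a smooth solution $b(a,\mu,\varepsilon)$. The left side above is monotone in $b$, so $\hat b(a)=b(a,\hat\mu,1/n)+O(n^{-\beta})$. The calibrated radius therefore has expansion $\tilde R=R\{b(a,\mu,\varepsilon),\mu,\varepsilon\}$.

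Write $\Pi_R=a+\varepsilon^re$, with $e$ smooth. Then $b=a-\varepsilon^re+O(\varepsilon^{r+1})$, and so $\tilde R-R=-\varepsilon^re/g_d(x_a)+O(\varepsilon^{r+1})$. By (\ref{pert}), $\Pi_{\tilde R}=a+O(\varepsilon^{r+1})$.

\begin{thebibliography}{99}

\bibitem{AP} \textsc{Angst, J.} and \textsc{Poly, G.} (2017). A weak Cram\'er condition and application to Edgeworth expansions. \textit{Electronic Journal of Probability}, \textbf{22}, no.~59.

\bibitem{BG} \textsc{Bentkus, V.} and \textsc{G\"otze, F.} (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \textit{Probability Theory and Related Fields}, \textbf{109}, 367--416.

\bibitem{Be} \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \textit{Biometrika}, \textbf{74}, 457--468.

\bibitem{BhG} \textsc{Bhattacharya, R. N.} and \textsc{Ghosh, J. K.} (1978). On the validity of the formal Edgeworth expansion. \textit{The Annals of Statistics}, \textbf{6}, 434--451.

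\bibitem{BR} \textsc{Bhattacharya, R. N.} and \textsc{Ranga Rao, R.} (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley, New York.

\bibitem{Bi} \textsc{Birch, B. J.} (1962). Forms in many variables. \textit{Proceedings of the Royal Society A}, \textbf{265}, 245--263.

\bibitem{DH} \textsc{Decrouez, G.} and \textsc{Hall, P.} (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \textit{Bernoulli}, \textbf{19}, 1268--1293.

\bibitem{dFEM} \textsc{de Fernex, T.}, \textsc{Ein, L.} and \textsc{Musta\c t\u a, M.} (2003). Bounds for log canonical thresholds with applications to birational rigidity. \textit{Mathematical Research Letters}, \textbf{10}, 219--236. arXiv:math/0212211.

\bibitem{Ef} \textsc{Efron, B.} (1979). Bootstrap methods: Another look at the jackknife. \textit{The Annals of Statistics}, \textbf{7}, 1--26.

\bibitem{E45} \textsc{Esseen, C.-G.} (1945). Fourier analysis of distribution functions. \textit{Acta Mathematica}, \textbf{77}, 1--125.

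\bibitem{E68} \textsc{Esseen, C.-G.} (1968). On the concentration function of a sum of independent random variables. \textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{9}, 290--308.

\bibitem{Fu} \textsc{Fujikoshi, Y.} (1997). An asymptotic expansion for the distribution of Hotelling's $T^2$-statistic under nonnormality. \textit{Journal of Multivariate Analysis}, \textbf{61}, 187--193.

\bibitem{GP} \textsc{Ghosh, S.} and \textsc{Polansky, A. M.} (2013). Smoothed and iterated bootstrap confidence regions for parameter vectors. arXiv:1310.8339.

\bibitem{G79} \textsc{G\"otze, F.} (1979). Asymptotic expansions for bivariate von Mises functionals. \textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{50}, 333--355.

\bibitem{G89} \textsc{G\"otze, F.} (1989). Edgeworth expansions in functional limit theorems. \textit{The Annals of Probability}, \textbf{17}, 1602--1634.

\bibitem{GZ} \textsc{G\"otze, F.} and \textsc{Zaitsev, A. Yu.} (2014). Explicit rates of approximation in the CLT for quadratic forms. \textit{The Annals of Probability}, \textbf{42}, 354--397.

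\bibitem{GW} \textsc{Gowers, W. T.} and \textsc{Wolf, J.} (2011). Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$. \textit{Geometric and Functional Analysis}, \textbf{21}, 36--69.

\bibitem{GPS} \textsc{Guerra, R.}, \textsc{Polansky, A. M.} and \textsc{Schucany, W. R.} (1997). Smoothed bootstrap confidence intervals with discrete data. \textit{Computational Statistics and Data Analysis}, \textbf{26}, 163--176.

\bibitem{Ha} \textsc{Hall, P.} (1992). \textit{The Bootstrap and Edgeworth Expansion}. Springer, New York.

\bibitem{HM} \textsc{Hall, P.} and \textsc{Martin, M. A.} (1988). On bootstrap resampling and iteration. \textit{Biometrika}, \textbf{75}, 661--671.

\bibitem{Ka} \textsc{Kano, Y.} (1995). An asymptotic expansion of the distribution of Hotelling's $T^2$-statistic under general distributions. \textit{American Journal of Mathematical and Management Sciences}, \textbf{15}, 317--341.

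\bibitem{KLP} \textsc{Kazhdan, D.}, \textsc{Lampert, A.} and \textsc{Polishchuk, A.} (2021). Schmidt rank and singularities. arXiv preprint.

\bibitem{La} \textsc{Lahiri, S. N.} (1993). Bootstrapping the Studentized sample mean of lattice variables. \textit{Journal of Multivariate Analysis}, \textbf{45}, 247--256.

\bibitem{Lo} \textsc{Loh, W.-Y.} (1987). Calibrating confidence coefficients. \textit{Journal of the American Statistical Association}, \textbf{82}, 155--162.

\bibitem{PS} \textsc{Polansky, A. M.} and \textsc{Schucany, W. R.} (1997). Kernel smoothing to improve bootstrap confidence intervals. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{59}, 821--838.

\bibitem{PU} \textsc{Puchkin, N.} and \textsc{Ulyanov, V.} (2021). Inference via randomized test statistics. arXiv:2112.06583.

\bibitem{Sc} \textsc{Schmidt, W. M.} (1985). The density of integer points on homogeneous varieties. \textit{Acta Mathematica}, \textbf{154}, 243--296.

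\bibitem{Si} \textsc{Singh, K.} (1981). On the asymptotic accuracy of Efron's bootstrap. \textit{The Annals of Statistics}, \textbf{9}, 1187--1195.

\end{thebibliography}
\end{document}
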